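\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\out}{\mathrm{out}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}
\title{Wait-free computing with entanglement: renaming and three-process loop agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Wait-free computing with entanglement}
\institute{}
\maketitle

\begin{abstract}
The equality negation task is not wait-free solvable, although solving it would give the processes no knowledge about their inputs. We study what can be computed with resources of this kind, in particular with shared entanglement. Processes communicate classically, take a bounded number of steps, and never err.
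We prove that entanglement solves $(2n-2)$-renaming for every number $n\ge3$ of participants. Classically, this is impossible when $n$ is a prime power.
We also characterize the three-process loop agreement tasks that entanglement solves: they are those for which a positive power of the loop lies in the third term of the lower central series of the fundamental group. Their solvability, which is classically undecidable, thus becomes decidable in polynomial time.
For arbitrary no-signalling boxes, the second term replaces the third, and equality negation together with entanglement already attains this bound. Set agreement remains unsolvable in both models.
\end{abstract}

\section{Introduction}

\subsubsection{Background.}
Whether asynchronous processes can solve a task wait-free, using read/write memory, is a topological question~\cite{HS99,HKR13}. Three families of tasks have shaped this theory. \emph{Set agreement} is unsolvable by Sperner's lemma. A \emph{loop agreement} task is given by a loop in a complex, and is solvable exactly when the loop is contractible. Hence solvability is undecidable for three processes~\cite{GK99,HR97,HR03}. In \emph{renaming}~\cite{ABDPR90}, at most $n$ out of $N\ge 2n-1$ processes participate and must pick distinct names. They can always do so with $2n-1$ names. For $n\ge2$, they can do so with $2n-2$ names if and only if $n$ is not a prime power. This is a theorem of Casta\~neda and Rajsbaum~\cite{CR10,CR12}, recently reproved by Attiya and Paz~\cite{AP26}.

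Dynamic epistemic logic explains some impossibilities by a lack of knowledge: one exhibits a formula that the task requires and the protocol does not provide~\cite{GLR18}. Goubault, Lazi\'c, Ledent and Rajsbaum~\cite{GLLR19} showed that this method fails for the \emph{equality negation} task of Lo and Hadzilacos~\cite{LH00}. Here two processes with inputs in $\{0,1,2\}$ output bits, which must differ exactly when the inputs coincide. The method fails because the output model is bisimilar to the input model. The observation was extended to covering tasks in~\cite{vD21}, and Hoshino~\cite{Hos22} found further failures by means of simulations.

\subsubsection{Motivation.}
The bisimulation of~\cite{GLLR19} has an operational meaning. A device that returns a uniformly random solution of equality negation cannot be used to send a message. On two suitable inputs per process, it is precisely the no-signalling box of Popescu and Rohrlich~\cite{PR94}. So a resource can add computing power without adding any knowledge. Nature offers one such resource, namely entanglement. Which of the classical impossibility results survive it?

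It is easy to design an artificial task for which entanglement helps, starting from a pseudo-telepathy game such as the magic square~\cite{BBT05}. Quantum resources are also known to help with leader election in anonymous networks without failures~\cite{DP06,TKM12}, and with the expected running time of Byzantine agreement~\cite{BH05}. They do not circumvent the impossibility of asynchronous consensus, see e.g.~\cite{RZM24}. Causality and snapshots in asynchronous quantum systems are studied in~\cite{JN26}. We know of no earlier work in which entanglement changes the wait-free solvability of a standard task.

\subsubsection{Contributions.}
We answer the question for the three families above. Throughout, protocols have a bounded number of layers and must be correct with certainty. Classical randomness, even shared, is useless under these rules, since the random bits can be fixed in advance.

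First, we classify loop agreement for three processes (Theorem~\ref{thm:loop}). Let $G$ be the fundamental group of the output complex, and $g\in G$ the class of the loop. The first line of the following table is the classical result.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Additional resource & The task is solvable if and only if\\
\hline
none & $g=1$\\
entanglement & $g^d\in[[G,G],G]$ for some $d\ge1$\\
entanglement and equality negation & $g^d\in[G,G]$ for some $d\ge1$\\
all no-signalling boxes & $g^d\in[G,G]$ for some $d\ge1$\\
\hline
\end{tabular}
\end{center}
The new conditions are decidable in polynomial time. Entanglement solves the non-contractible loop of the projective plane. It does not solve the boundary of a punctured torus, which becomes solvable when equality negation is added.

Second, we show that entanglement breaks the renaming lower bound. It solves $(2n-2)$-renaming for all $n\ge3$ and all $N$, so that $n=2$ is the only exception left (Theorem~\ref{thm:renaming}). By contrast, a short averaging argument shows that set agreement stays unsolvable (Proposition~\ref{prop:set}). These are results about computability; we make no claim of efficiency.

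\subsubsection{Organization.}
Section~\ref{sec:prelim} defines the models and shows that they provide no additional knowledge. Section~\ref{sec:loop} treats loop agreement. Section~\ref{sec:renaming} treats renaming, and uses the constructions of Section~\ref{sec:loop} for the case $n=3$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The layered immediate snapshot model}

We use the vocabulary of~\cite{HKR13}. Complexes are finite. The vertices of a \emph{chromatic} complex are colored by processes, with distinct colors in each simplex. We allow more processes than a facet has vertices. After $R$ layers of immediate snapshot on an input complex $\cI$, the protocol complex is the iterated standard chromatic subdivision $\Ch^R\cI$. This model solves the same tasks as wait-free read/write memory. The mesh of $\Ch^R\cI$ tends to zero, so every continuous map from $|\cI|$ to a complex has a simplicial approximation on some $\Ch^R\cI$. We need two further known results.

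\begin{fact}[\cite{HS99,SHG18}; see also {\cite[Theorem 1]{AP26}}]
\label{fact:act}
Let $\cX'$ be a chromatic subdivision of a chromatic complex $\cX$. There is a layered protocol by which processes that start on a simplex $\sigma$ of $\cX$ end on a simplex of $\cX'$ contained in $|\sigma|$, each on a vertex of its own color.
\end{fact}

Call a simplicial map \emph{rigid} if it is injective on each simplex.

\begin{fact}[{\cite[Theorem 2.4]{GRW18}}]
\label{fact:rigid}
Let $\cK$ be a complex in which the link of each $q$-simplex is $(m-q-2)$-connected. Let $f$ be a continuous map from an $m$-simplex to $|\cK|$, which is a rigid simplicial map on a given PL triangulation of the boundary. Then this triangulation extends to a PL triangulation of the simplex, on which $f$ is homotopic, relative to the boundary, to a rigid simplicial map.
\end{fact}

\subsection{Protocols with boxes and entanglement}

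A \emph{box} takes a \emph{setting} from each process and returns a random \emph{outcome} to each, both from finite sets. We require it to be \emph{no-signalling}: the distribution of the outcomes of any set of processes depends only on their own settings. A process can therefore obtain its outcome without waiting for the others. Every box has an idle setting, with a single outcome. A box is \emph{quantum} if it arises from local measurements on a shared quantum state. The \emph{equality negation box} is shared by two fixed processes, and returns one of the two valid outputs uniformly at random.

\begin{definition}
In a \emph{no-signalling protocol}, each process runs $R$ layers. In each layer it queries a fresh box with a setting determined by its view, appends the outcome to its view, and takes an immediate snapshot.

In a \emph{quantum protocol}, the processes share a unit vector $\psi\in H=\bigotimes_pH_p$, independent of the inputs, with $\dim H<\infty$. The query is replaced by a measurement on $H_p$ (any instrument with finitely many outcomes), determined by the view of $p$.

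A protocol \emph{solves} a task if the decisions, computed from the final views, are valid for all inputs, all schedules, and all outcomes of nonzero probability.
\end{definition}

The final views form a complex $\cX$, and forgetting the outcomes gives a chromatic map $\pi:\cX\to\Ch^R\cI$. We write $\cX_\sigma$ for the set of simplices $\xi$ with $\pi(\xi)=\sigma$. The next lemma is all that our impossibility proofs use. Conditions of this form are familiar from contextuality~\cite{AB11} and from relaxations of quantum correlations~\cite{NGHA15}.

\begin{lemma}
\label{lem:weights}
For both kinds of protocol, each $\cX_\sigma$ carries a probability distribution $\Pr$ of full support such that, for $\sigma\subseteq\tau$ and $\xi\in\cX_\sigma$,
\[ \Pr(\xi)=\sum_{\zeta\in\cX_\tau,\ \zeta\supseteq\xi}\Pr(\zeta). \]
For a quantum protocol, there are also vectors $\psi_\xi\in H$ with $\|\psi_\xi\|^2=\Pr(\xi)$. The vectors of each $\cX_\sigma$ are pairwise orthogonal with sum $\psi$, and
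\[ \psi_\xi=\sum_{\zeta\in\cX_\tau,\ \zeta\supseteq\xi}\psi_\zeta . \]
\end{lemma}

\begin{proof}
The simplex $\sigma$ determines a set of queries, namely those whose outcomes appear in its views. This set contains the causal past of each of its members. An element of $\cX_\sigma$ is a possible assignment of outcomes to these queries. For a no-signalling protocol, $\Pr(\xi)$ is the product, over the layers, of the marginal probabilities of these outcomes. Sum over the additional outcomes of $\tau$ one at a time, starting from the last layer. No remaining query depends on the outcome being summed, so the first identity follows.

For a quantum protocol, enlarge $H_p$ by fresh ancillas for each layer. Each measurement becomes a unitary, followed by the reading of an ancilla that is never touched again. Consider a history $h$ of $p$ with unitaries $U_1,\dots,U_r$ and outcomes $o_1,\dots,o_r$. Let $\Pi_p(h)=U^*QU$, where $U=U_r\cdots U_1$ and $Q$ projects the first $r$ outcome ancillas onto $o_1,\dots,o_r$. As $o_r$ varies, these projections are orthogonal, and their sum is the projection of the preceding history.

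Put $\psi_\xi=\bigl(\bigotimes_p\Pi_p(h_p)\bigr)\psi$, where $h_p$ is the longest history of $p$ recorded in $\xi$, and the empty history gives the identity. Then $\|\psi_\xi\|^2$ is the probability of $\xi$, and the sums are computed as above. Two different elements of $\cX_\sigma$ have a first layer in which they differ. In that layer, some process obtains two different outcomes from the same view. So the two vectors are orthogonal.
\qed
\end{proof}

For our constructions, the following description is more convenient. Given a box $\cB$ and a setting for each vertex of a chromatic complex $\cX$, let $\cX[\cB]$ be the complex of all $\{(v,o_v)\mid v\in\sigma\}$, where $\sigma\in\cX$ and the outcomes $o_v$ have nonzero joint probability. We call this a \emph{box step}. A complex is \emph{reachable} from $\cX$ if it is obtained by finitely many box steps and chromatic subdivisions. By Fact~\ref{fact:act}, some protocol then takes processes from any $\sigma\in\cX$ to the part of the reachable complex above~$\sigma$. It is a quantum protocol if the boxes are quantum. Finitely many independent boxes can be queried in one step, since their product is a box.

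\subsection{Knowledge and set agreement}

Suppose that every facet of $\cI$ contains all the processes, and view complexes as epistemic models whose atomic propositions describe the inputs~\cite{GLR18}. Let $\xi$ be a facet of the protocol complex $\cX$, and $\tau$ a facet of $\Ch^R\cI$. By Lemma~\ref{lem:weights}, the face of $\xi$ above $\pi(\xi)\cap\tau$ extends to a facet above $\tau$. So the graph of $\pi$ is a bisimulation in the sense of~\cite{GLLR19}, and $\xi$ and $\pi(\xi)$ satisfy the same epistemic formulas. In this sense, boxes and entanglement provide no knowledge. They do not help with set agreement either.

\begin{proposition}
\label{prop:set}
For $n\ge2$, no quantum or no-signalling protocol solves $(n-1)$-set agreement among $n$ processes.
\end{proposition}

\begin{proof}
Restrict to an input simplex $\tau$ with distinct inputs, and identify these with its vertices. The decisions form a simplicial map $\delta:\cX\to\partial\tau$. By Lemma~\ref{lem:weights}, $\sigma\mapsto\sum_{\xi\in\cX_\sigma}\Pr(\xi)\,\delta_\#(\xi)$ is a chain map with real coefficients. Composing with subdivision gives a chain map $C_*(\tau)\to C_*(\partial\tau)$. By validity, it fixes the vertices and sends each proper face to a multiple of itself. By induction on the dimension, it fixes each proper face. It sends $\tau$ to $0$, whereas it fixes the nonzero chain $\partial\tau$. This is a contradiction.
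\qed
\end{proof}

\subsection{Group labelings}

A \emph{$G$-labeling} of a complex gives each oriented edge an element $\ell(u,v)$ of a group $G$, with $\ell(v,u)=\ell(u,v)^{-1}$. The \emph{holonomy} of a path is the product of its labels. The labeling is \emph{flat} if the boundary of every triangle has holonomy $1$. A \emph{gauge change} replaces $\ell(u,v)$ by $k(u)^{-1}\ell(u,v)k(v)$, for some function $k$ on vertices. It preserves flatness. Two labelings of a cycle with conjugate holonomies differ by a gauge change.

Let $\gamma_2=[G,G]$ and $\gamma_3=[\gamma_2,G]$. These subgroups are generated by the elements $[x,y]$ and $[[x,y],z]$, respectively. Let $\sqrt{\gamma_k}$ be the set of $g\in G$ such that $g^d\in\gamma_k$ for some $d\ge1$. It is a normal subgroup with torsion-free quotient.

A real Lie algebra in which all brackets are central is a torsion-free group of class at most two under $x*y=x+y+\frac12[x,y]$. Given a finite presentation of $G$ with $m$ generators, take the free such algebra $\RR^m\oplus\Lambda^2\RR^m$. Let $L(G)$ be its quotient by the ideal generated by the values of the relators. There is an evident homomorphism $\log:G\to(L(G),*)$, and
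\begin{equation}
\label{eq:malcev}
\ker(\log)=\sqrt{\gamma_3}.
\end{equation}
Indeed, the kernel contains $\sqrt{\gamma_3}$. Conversely, by Mal'cev's theorem~\cite{Mal49}, a finitely generated torsion-free nilpotent group of class at most two embeds in some such Lie algebra. For $G/\sqrt{\gamma_3}$, this embedding factors through $\log$.

\section{Loop agreement for three processes}
\label{sec:loop}

Let $\cK$ be a connected complex with three distinguished vertices $v_0,v_1,v_2$, joined by simple edge paths $\lambda_{01},\lambda_{12},\lambda_{20}$. Their concatenation $\lambda$ has a class $[\lambda]$ in $G=\pi_1(\cK,v_0)$. In the \emph{loop agreement task} $(\cK,\lambda)$, three processes have inputs in $\{0,1,2\}$, and decide vertices that span a simplex of $\cK$. If all participants have input $i$, they decide $v_i$. If their inputs are $i$ and $j$, the simplex must lie in $\lambda_{ij}$.

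\subsection{Impossibility}

The proof of Proposition~\ref{prop:set} averages over the outcomes, which makes sense for abelian invariants. The vectors $\psi_\xi$ let us average in groups of class two as well.

\begin{lemma}
\label{lem:lower}
If a quantum protocol solves $(\cK,\lambda)$, then $[\lambda]\in\sqrt{\gamma_3}$. If a no-signalling protocol solves it, then $[\lambda]\in\sqrt{\gamma_2}$.
\end{lemma}

\begin{proof}
Restrict to the input triangle $\tau$ in which process $i$ has input $i$. Let $\cD=\Ch^R\tau$, and let $\delta:\cX\to\cK$ be the decision map.

Consider first a quantum protocol. Write $L=L(G)$ as $V\oplus Z$, where $Z=[L,L]$ and $V$ is a linear complement. Make $\widehat L=(H\otimes_\RR V)\oplus Z$ a Lie algebra, with $Z$ central and
\[ [x\otimes a,\;y\otimes b]=\mathrm{Re}\langle x,y\rangle\,[a,b]. \]
For a simplex $\sigma$ of $\cD$ and a function $f:\cX_\sigma\to L$ with components $f_V,f_Z$, define
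\[ E_\sigma(f)=\sum_{\xi\in\cX_\sigma}\Bigl(\psi_\xi\otimes f_V(\xi)+\|\psi_\xi\|^2f_Z(\xi)\Bigr)\in\widehat L. \]
Lemma~\ref{lem:weights} gives three properties.
\begin{enumerate}
\item $E_\sigma$ is a group homomorphism for the pointwise product $*$. Indeed it is linear, and by orthogonality $[E_\sigma f,E_\sigma f']=\sum_\xi\|\psi_\xi\|^2[f(\xi),f'(\xi)]=E_\sigma[f,f']$.
\item If $f$ depends only on the face above $\rho\subseteq\sigma$, then $E_\sigma(f)=E_\rho(f)$.
\item On constants, $E_\sigma$ is the injective homomorphism $\iota(c)=\psi\otimes c_V+c_Z$.
\end{enumerate}

Using a spanning tree, give $\cK$ a flat $L$-labeling in which $\lambda$ has holonomy $\log[\lambda]$. Pull it back along $\delta$ to a flat labeling $\ell$ of $\cX$, where collapsed edges get the neutral element. Label each oriented edge $e$ of $\cD$ by $E_e(\ell)$. By properties 1 and~2, this labeling is flat. As $\cD$ is a disk, its boundary has trivial holonomy.

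We now compute this holonomy side by side. Above the side $ij$ of $\cD$, the map $\delta$ takes values in the simple path $\lambda_{ij}$. For a vertex $\xi$ there, let $k(\xi)$ be the holonomy along $\lambda_{ij}$ from $v_i$ to $\delta(\xi)$. Then $\ell(\xi,\xi')=k(\xi)^{-1}k(\xi')$, so an edge $uv$ of that side has label $E_u(k)^{-1}E_v(k)$. The product along the side telescopes. Since $k$ is constant above each corner, the product is the image under $\iota$ of the holonomy of $\lambda_{ij}$. So the boundary has holonomy $\iota(\log[\lambda])$. It follows that $\log[\lambda]=0$, and we conclude by~\eqref{eq:malcev}.

For a no-signalling protocol, take $L=\widehat L=H_1(\cK;\RR)$ and let $E_\sigma$ be the expectation under $\Pr$. The three properties hold again, and the kernel of $G\to H_1(\cK;\RR)$ is $\sqrt{\gamma_2}$.
\qed
\end{proof}

\subsection{Removing torsion}

For the converse, we turn a labeling into a flat one in two steps. In this subsection and the next, $G$ is an arbitrary group. The first step lays out in a disk a GHZ paradox~\cite{GHZ89} for $d$-level systems, of the kind studied in~\cite{Law14}. Cohomological readings of such paradoxes appear in~\cite{ORBR17}.

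\begin{lemma}
\label{lem:ghz}
Let $\tau$ be a chromatic triangle with a $G$-labeling of holonomy $g$, and let $d\ge2$. There are a chromatic subdivision $\cD$ of $\tau$ that leaves $\partial\tau$ undivided, and a quantum box step $\cD[\cB]$ that is idle on $\partial\tau$, such that the labeling extends to $\cD[\cB]$ with every triangle holonomy conjugate to a power of $g^d$.
\end{lemma}

\begin{proof}
Take a cycle $x_0,y_0,\dots,x_{d-1},y_{d-1}$ whose vertices alternate between two colors, and cone it off from two poles $a,b$ of the third color. Remove the triangle $ay_0x_1$ from this sphere. Place the resulting disk in the interior of $\tau$, and join it to $\partial\tau$ by a ring of six triangles, as in an octahedron. This is $\cD$.

The processes share the state $d^{-1/2}\sum_{k=0}^{d-1}|kkk\rangle$. Put $\theta(a)=0$, $\theta(b)=-1/d$, $\theta(x_j)=j/d$ and $\theta(y_j)=-j/d$. An interior vertex $v$ measures in the basis
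\[ d^{-1/2}\sum_{k=0}^{d-1}e^{2\pi ik(o-\theta(v))/d}\,|k\rangle,\qquad o\in\ZZ_d, \]
and obtains an outcome $o_v$. On a triangle of interior vertices, the amplitude of the outcomes is proportional to $\sum_k e^{-2\pi ik(\sum o_v-\sum\theta(v))/d}$. So if $\sum\theta(v)$ is an integer, then $\sum o_v\equiv\sum\theta(v)$ modulo $d$. This integer is $0$ on each $ax_jy_j$, and on $by_jx_{j+1}$ for $j<d-1$. It is $-1$ on $by_{d-1}x_0$.

Orient $\cD$, and work in $H^2(\cD[\cB],\partial\tau;\ZZ_d)$. For a triangle $t$ of $\cD$ and a function $f$ of its outcomes, let $\langle t,f\rangle$ be the class of the cochain equal to $f$ above $t$ and to $0$ elsewhere. If $t,t'$ share an edge and $f$ depends only on the outcomes of that edge, then $\langle t,f\rangle=\langle t',f\rangle$. Hence $u=\langle t,1\rangle$ does not depend on $t$, and $u_v=\langle t,o_v\rangle$ is the same for all $t\ni v$. Summing the congruences around $a$, and then around $b$, gives
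\[ d\,u_a+\sum_j(u_{x_j}+u_{y_j})=0,\qquad d\,u_b+\sum_j(u_{x_j}+u_{y_j})=-u. \]
As $d=0$ in $\ZZ_d$, we get $u=0$.

The $1$-cochain equal to $1$ on one side of $\tau$ and $0$ elsewhere has a coboundary representing $u$. We can therefore correct it away from $\partial\tau$, and lift it to an integer cochain $c$ whose coboundary is divisible by $d$. Label each edge $e$ by $g^{c(e)}$. A gauge change at the three corners restores the given labels.
\qed
\end{proof}

\subsection{Removing commutators}

The second step needs three bits whose parity is even in one place and odd in another, although each bit travels unchanged between the two places. Take six symbols $A_1,A_2,A_3,B_1,B_2,B_3$. The five \emph{contexts} are the sets of symbols in the following equations modulo two:
\begin{equation}
\label{eq:contexts}
A_1+A_2+A_3=0,\qquad B_1+B_2+B_3=1,\qquad A_i=B_i\quad(i=1,2,3).
\end{equation}
We realize them by the Mermin--Peres square~\cite{Mer90}, encoded as in quantum secret sharing~\cite{CGL99} so that one process may be absent.

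\begin{lemma}
\label{lem:pauli}
There is a quantum box for three processes, whose settings are the subsets of contexts, with the following properties. Any two processes whose settings contain a symbol $P$ determine from their outcomes a bit, the \emph{value} of $P$. If all three settings contain $P$, the three pairs obtain the same value. If all three settings contain a context, the values satisfy its equation.
\end{lemma}

\begin{proof}
Let $\sX,\sZ$ be the real Pauli matrices, and put
\[ (A_1,A_2,A_3)=(\sX\otimes\sI,\ \sI\otimes\sX,\ \sX\otimes\sX),\qquad
   (B_1,B_2,B_3)=(\sI\otimes\sZ,\ \sZ\otimes\sI,\ -\sZ\otimes\sZ). \]
Each context consists of commuting symmetric involutions. We have $A_1A_2A_3=1$ and $B_1B_2B_3=-1$. The involutions $A_1B_1$ and $A_2B_2$ commute, and their product is $A_3B_3$.

Take six registers $p_j,q_j$ for $j\in\ZZ_3$, each a copy of $\CC^4$. Process $j$ holds $p_j$ and $q_{j-1}$. For $P$ in the group generated by the six matrices, let $P^{(j)}$ act as $P$ on each of $p_{j+1},p_{j+2},q_j$. Process $j$ holds none of these registers. The map $P\mapsto P^{(j)}$ is a representation that sends $-1$ to $-1$.

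Let $C$ be the space of vectors $\phi$ with $P^{(0)}\phi=P^{(1)}\phi=P^{(2)}\phi$ for all $P$. It contains the product of the standard maximally entangled states on the pairs $(p_j,q_j)$, since on this vector $P$ on $q_j$ acts as $P^T=\pm P$ on $p_j$. The operators $P^{(j)}$ and $Q^{(k)}$ share an odd number of registers. So they commute or anticommute as $P$ and $Q$ do, whatever $j$ and $k$ are. Hence $C$ is invariant, and the three representations coincide on it. Choose in $C$ a joint unit eigenvector of $A_1B_1$ and $A_2B_2$. Applying $A_2$ flips only the first eigenvalue, and applying $A_1$ flips only the second. We thus obtain a state $\psi\in C$ fixed by all three $A_iB_i$.

The processes share $\psi$. Each measures every symbol of its setting on both of its registers. Processes $j+1$ and $j+2$ multiply three of their outcomes to obtain an eigenvalue $(-1)^b$ of $P^{(j)}$, and $b$ is the value of $P$. The pairs agree because $\psi\in C$. The equations follow from $A_1A_2A_3=1$, $B_1B_2B_3=-1$ and $A_iB_i\psi=\psi$.
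\qed
\end{proof}

\begin{lemma}
\label{lem:comm}
Let $\tau$ be a chromatic triangle and $g\in\gamma_3$. For all large $R$, some quantum box step on $\Ch^R\tau$, idle on the boundary, yields a complex with a flat $G$-labeling of boundary holonomy $g$. For $g\in\gamma_2$, the same holds with the equality negation box in place of the quantum box.
\end{lemma}

\begin{proof}
We may assume $g\ne1$. Let first $g\in\gamma_3$.

\smallskip\noindent\emph{The word.}
As in Barrington's theorem~\cite{Bar89}, we use commutators to compute conjunctions. Write $g$ as a product of factors $[[x,y],z]^{\pm1}$. For $b\in\{0,1\}^3$, replace each factor by
\[ \prod_{\alpha}\bigl[\,[x^{\mathbf 1(b_1=\alpha_1)},\,y^{\mathbf 1(b_2=\alpha_2)}],\ z^{\mathbf 1(b_3=\alpha_3)}\bigr]^{\pm1}, \]
where $\alpha$ ranges over the four triples of odd parity. The term of $\alpha$ is trivial unless $b=\alpha$. Expanding the commutators gives a word
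$W(b)=w_1(b_{i_1})\cdots w_m(b_{i_m})$
in which each letter depends on a single bit. It equals $1$ when $b$ has even parity, and $g$ when $b$ has odd parity.

\smallskip\noindent\emph{The drawing.}
In the interior of $\tau$, draw $m$ polygonal arcs side by side, from a point called north to a point called south, disjoint except at their ends. Crossing the $k$-th arc from left to right reads $w_k$, and crossing it backwards reads the inverse. Add an arc from south to $\partial\tau$ carrying the constant letter $g$. A small circle around north reads $W$, one around south reads $Wg^{-1}$, and $\partial\tau$ reads $g$, each in a suitable direction. Reflecting the drawing if necessary, we get the required direction on $\partial\tau$.

Cut the $k$-th arc at its midpoint. Give the symbol $A_{i_k}$ to its closed northern half, and $B_{i_k}$ to its closed southern half. Choose $\eta>0$ so that disjoint half-arcs are more than $2\eta$ apart, and all half-arcs are more than $\eta$ from $\partial\tau$. Let the mesh of $\Ch^R\tau$ be less than $\eta/2$. A vertex queries the box of Lemma~\ref{lem:pauli} with the symbols of all half-arcs within distance $\eta$. These half-arcs meet pairwise. So they are all northern, or all southern, or the two halves of one arc, and the setting is legal.

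\smallskip\noindent\emph{The labeling.}
Move the drawing by less than $\eta/2$ into general position. The arcs now avoid the vertices and cross edges transversally, while north, south and the midpoints are interior to triangles. If a triangle meets a half-arc, all three of its vertices have queried the corresponding symbol.

Label each edge of the new complex by the word read along it. Each letter is evaluated at the value that the two endpoints determine for the symbol of the half-arc crossed. In a triangle of the new complex, all three edges use the same values. Its holonomy is thus a product of conjugates of the words read around the special points inside it, or of their inverses. These words are $W(A)$, $W(B)g^{-1}$ and $w_k(A_{i_k})w_k(B_{i_k})^{-1}$. They are trivial by~\eqref{eq:contexts}, so the labeling is flat.

\smallskip\noindent\emph{Equality negation.}
Let now $g\in\gamma_2$. Using simple commutators and $\alpha\in\{01,10\}$, we get a word $W(b_1,b_2)$ equal to $1$ if $b_1=b_2$ and to $g$ otherwise. Draw it as before. Call two of the processes $0$ and $1$, and let them choose bits $s_0,s_1$. Process $j$ gives the box the input $0$ if $s_j=1$, and the input $j+1$ otherwise. The outcomes then satisfy $o_0\oplus o_1=s_0s_1$.

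Around a middle portion of each arc with $i_k=2$, take a thin rectangle avoiding the other arcs, with a coordinate $t\in[0,5]$ increasing southwards. Process $0$ uses $s_0=1$ in these rectangles when $1<t<3$. Process $1$ uses $s_1=1$ there when $2<t<4$. All their other interior vertices use $0$. Near such an arc, extend $t$ by $0$ before the rectangle and by $5$ after it. For arcs with $i_k=1$, put $t=0$.

Process $0$ reads the bit of an arc as $o_0\oplus\mathbf 1(t\ge3)$, and process $1$ reads it as $o_1\oplus\mathbf 1(t>2)$. For large $R$, their coordinates $t_0,t_1$ in a triangle meeting the arc differ by less than $1$. Therefore
\[ s_0s_1=\mathbf 1(t_0<3)\,\mathbf 1(t_1>2)=\mathbf 1(t_0\ge3)\oplus\mathbf 1(t_1>2), \]
and the two readings agree. Every edge contains one of the two processes, so we can label edges as before. We have $b_1=b_2$ at north and $b_1\ne b_2$ at south, so the labeling is flat.
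\qed
\end{proof}

\subsection{The characterization}

\begin{proposition}
\label{prop:fill}
Let $\cX$ be a pure two-dimensional chromatic complex with a $G$-labeling whose triangle holonomies lie in $\sqrt{\gamma_3}$. There is a complex $\cX'$, reachable from $\cX$ with quantum boxes that are idle above the $1$-skeleton of $\cX$, and a flat labeling of $\cX'$ in which the holonomy of each subdivided edge of $\cX$ is its old label. For holonomies in $\sqrt{\gamma_2}$, the same holds with quantum and equality negation boxes.
\end{proposition}

\begin{proof}
Choose $d\ge2$ so that the $d$-th powers of all triangle holonomies lie in $\gamma_3$ (respectively $\gamma_2$). Apply Lemma~\ref{lem:ghz} in every triangle, with a separate box for each. This gives a labeled complex $\cY$ with all triangle holonomies in that subgroup. For large $R$, label the subdivided $1$-skeleton of $\cY$ in $\Ch^R\cY$ in any way that preserves the holonomy of each old edge. Apply Lemma~\ref{lem:comm} in every triangle of $\cY$. After gauge changes on their boundaries, the resulting flat labelings agree with the chosen one, so they fit together.
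\qed
\end{proof}

\begin{theorem}
\label{thm:loop}
Consider the loop agreement task $(\cK,\lambda)$ for three processes.
\begin{enumerate}
\item A quantum protocol solves it if and only if $[\lambda]\in\sqrt{\gamma_3}$.
\item A no-signalling protocol solves it if and only if $[\lambda]\in\sqrt{\gamma_2}$. In that case, quantum boxes and equality negation boxes suffice.
\end{enumerate}
Both conditions are decidable in time polynomial in the size of $(\cK,\lambda)$.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:lower}. For sufficiency, label each edge of the input complex $\cI$ that goes from input $2$ to input $0$ by $[\lambda]$, and all other edges by $1$. Triangle holonomies are $1$ or $[\lambda]^{\pm1}$. Let $\cX'$ be given by Proposition~\ref{prop:fill}.

Define $f$ on the $1$-skeleton of $\cI$ as follows. Vertices and edges with the single input $i$ go to $v_i$, and edges with inputs $i,j$ go along $\lambda_{ij}$. We extend $f$ to $|\cX'|$, separately above each input triangle $\tau$. If $\tau$ has at most two inputs, we extend it into the corresponding vertex or path, which is contractible. If $\tau$ has three inputs, the flat labeling defines a map to $|\cK|$ on the part above $\tau$: send vertices to $v_0$, send edges to loops representing their labels, and fill in the triangles. On $\partial\tau$ this map is homotopic to $f$. So $f$ extends, by the homotopy extension property.

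A simplicial approximation of $f$ on some $\Ch^R\cX'$ sends into a subcomplex of $\cK$ every simplex that $f$ sends there. It is therefore a valid decision map.

Finally, a spanning tree of $\cK$ gives a presentation of $G$, with one generator for each remaining edge and one relator for each triangle. The conditions say that $\log[\lambda]=0$ and that $\lambda=0$ in $H_1(\cK;\RR)$, respectively. The ideal defining $L(G)$ is spanned by the values of the relators and their brackets with the generators. So both conditions are rational linear systems of polynomial size.
\qed
\end{proof}

For example, entanglement solves every loop agreement task on a complex with finite first homology, however complicated its fundamental group is. The boundary of a punctured torus is the commutator of the two free generators, which lies in $\gamma_2$ but not in $\sqrt{\gamma_3}$.

\section{Renaming}
\label{sec:renaming}

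There are now $N$ processes, of which at most $n$ participate. The input complex $\cI$ consists of all nonempty sets of at most $n$ processes. We write $S$ for sets of size $n$, and $T$ for sets of size $n-1$. In \emph{weak symmetry breaking}, each process decides a bit, and it is forbidden that $n$ processes decide the same bit.

This task implies $(2n-2)$-renaming by a standard reduction~\cite{GRH06}. The two groups separately run an adaptive renaming protocol, which gives $k$ participants names in $\{1,\dots,2k-1\}$~\cite{BG93}. The second group replaces each name $j$ by $2n-1-j$. The group sizes are at most $n-1$ and add up to at most $n$, so the names are distinct and lie in $\{1,\dots,2n-2\}$.

\subsection{From flows to weak symmetry breaking}

Let $\cX$ be reachable from $\cI$, and suppose that forgetting the outcomes gives a chromatic map $\pi:\cX\to\cP$ onto a chromatic subdivision $\cP$ of $\cI$. This holds whenever all subdivisions made after the first box step are standard. Call an $(n-2)$-simplex $\rho$ of $\cX$ a \emph{wall}. It is \emph{outer} if $\pi(\rho)$ lies in some $|T|$, and \emph{inner} otherwise.

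\begin{definition}
A \emph{flow} gives an integer $\out(\sigma,\rho)$ to each facet $\sigma$ of $\cX$ and each wall $\rho\subset\sigma$, depending only on $\rho$ and $\pi(\sigma)$. For an inner wall, its two sides in $\cP$ must give opposite values. For an outer wall, the value must not depend on $\sigma$. The \emph{divergence} at $\sigma$ is $\sum_{\rho\subset\sigma}\out(\sigma,\rho)$. A \emph{unit flow} has, for each $S$, divergence $1$ above one facet of $\cP$ in $|S|$, and $0$ above the others.
\end{definition}

The next lemma adapts the degree argument behind the classical upper bound~\cite{CR12,AP26} to complexes with outcomes.

\begin{lemma}
\label{lem:flow}
If $n\ge3$ and $\cX$ has a unit flow, then processes that start on $\cX$ can solve weak symmetry breaking without further boxes.
\end{lemma}

\begin{proof}
For a facet of $\cP$ in $|S|$, let $\varepsilon=\pm1$ be the orientation sign of its color-preserving affine map onto $S$. Adjacent facets in $|S|$ have opposite signs. If the facet has a wall in $|T|$, its sign equals that of the color-preserving map from this wall onto $T$, and so does not depend on $S$. The signs in $|S|$ add up to $1$, because the coloring map preserves each face of $S$ and hence has degree one.

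The dual graph of the subdivision of $S$ is connected. By adding a flow through inner walls that ignores the outcomes, we can thus make the divergence equal to $\varepsilon$ everywhere. Then $w(\rho)=\varepsilon(\pi(\sigma))\,\out(\sigma,\rho)$ depends only on $\rho$, and
\begin{equation}
\label{eq:w}
\sum_{\rho\subset\sigma}w(\rho)=1\qquad\text{for every facet $\sigma$ of $\cX$.}
\end{equation}

Let $\cO_T$ and $\cO_S$ be the spheres of all binary outputs for $T$ and $S$. Removing the two constant facets from $\cO_S$ leaves the complex $\cO_S^-$ of valid outputs, which is homotopy equivalent to an $(n-2)$-sphere. Let $z$ be the map by which every vertex of $\cX$ decides $0$. We define a continuous map $f$, equal to $z$ on the $(n-3)$-skeleton.

For an oriented wall $\rho$ with colors $T$, let $[\cO_T]$ be the fundamental cycle that contains $z(\rho)$ with coefficient $1$. As $n-2\ge1$, we can extend $f$ to a map $|\rho|\to|\cO_T|$ such that the cycle $f(\rho)-z(\rho)$ has class $-w(\rho)[\cO_T]$. This condition does not depend on the orientation of $\rho$.

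Let $\sigma$ be an oriented facet with colors $S$, and orient its walls as in $\partial\sigma$. In $\cO_S^-$, each $[\cO_T]$ is homologous to $\partial z(\sigma)$. Indeed, $[\cO_T]$ bounds the cone whose apex is the remaining process deciding $0$, and $z(\sigma)$ is the only facet of this cone outside $\cO_S^-$. Hence $f(\partial\sigma)$ has class $\bigl(1-\sum_\rho w(\rho)\bigr)[\partial z(\sigma)]$, which vanishes by~\eqref{eq:w}. A map of degree zero between $(n-2)$-spheres is null-homotopic, so $f$ extends to a map $|\sigma|\to|\cO_S^-|$.

Each link in $\cO_T$ is a sphere of the expected dimension. Each link in $\cO_S^-$ is such a sphere, or such a sphere minus a facet. So Fact~\ref{fact:rigid} applies, first to the walls and then to the facets, and makes $f$ a rigid simplicial map on a subdivision of $\cX$. Coloring each new vertex like its image makes this subdivision chromatic. By Fact~\ref{fact:act} the processes can reach it, and then decide according to $f$.
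\qed
\end{proof}

\subsection{Dividing the identity by $n$}

Each $S$ has $n$ faces $T$, so we would like a total flow of $1/n$ through each of them. Integers do not allow this, but integer combinations of projections do. Harding, Jager and Smith~\cite{HJS05} proved such a divisibility property for the subspaces of an infinite-dimensional Hilbert space. We give a short finite version.

Let $n$ be a prime power. We need a $D\times D$ matrix with orthogonal rows whose entries are $m$-th roots of unity, where $n$ divides $D$ and $\gcd(m,n)=1$. For odd $n$, take $m=2$ and Paley's Hadamard matrix~\cite{Pal33} of order $q+1$, for a prime $q\equiv-1\pmod{4n}$. For $n=2^k$, take $m=3$ and the $k$-th Kronecker power of Butson's matrix of order six~\cite{But62}.

Let $\Sigma$ be the set of all $m^D$ vectors in $\CC^D$ whose entries are $m$-th roots of unity, and let $P_s$ be the projection onto the line through $s\in\Sigma$. For fixed $s$, the entrywise products $sr$, with $r$ ranging over the rows of the matrix, form an orthogonal basis. So $\sum_rP_{sr}=1$. Let $U$ be the abelian group with generators $e$ and $t_s$ for $s\in\Sigma$, and relations
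\begin{equation}
\label{eq:bases}
\sum_rt_{sr}=e\qquad(s\in\Sigma).
\end{equation}

\begin{lemma}
\label{lem:divide}
In $U$ we have $m^De=D\sum_st_s$, and $e=nu$ for some $u\in U$.
\end{lemma}

\begin{proof}
Sum~\eqref{eq:bases} over all $s$. Each $t_s$ occurs $D$ times, which gives the first claim. Choose integers with $\alpha m^D+\beta n=1$, and put $u=\beta e+\alpha(D/n)\sum_st_s$.
\qed
\end{proof}

For each $T$, fix two of its members, its \emph{owners}, and let them share the standard maximally entangled state of $\CC^D\otimes\CC^D$. If one owner measures $P_s$ and the other measures its transpose, they obtain the same bit. In both cases we say that the owner \emph{measures $t_s$ for $T$}. A \emph{monomial} for $S$ is a choice of one generator of $U$ for each $T\subset S$. Its \emph{value} is the product of the bits of its factors, where $e$ has the bit $1$ and needs no measurement.

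\paragraph{Reading a drawing.}
Let $\cY$ be reachable from $\cI$. Suppose that a finite polygonal graph is embedded in $|\cY|$. Each arc lies in a facet, and is labeled by a monomial for the colors of this facet. Suppose also that whenever two arcs meet, their projections for each common $T$ commute.

We proceed as in Lemma~\ref{lem:comm}. Choose $\eta$ so that disjoint arcs are more than $2\eta$ apart, and $R$ so that $\Ch^R\cY$ has mesh less than $\eta/2$. At each vertex, the process measures, for every $T$ that it owns, the $T$-factors of all arcs within distance $\eta$. These arcs meet pairwise, so the projections commute and this is a quantum box step. Then move the graph by less than $\eta/2$ into general position, keeping each point in its open simplex of $\cY$. The resulting complex has two properties.
\begin{itemize}
\item[(a)] In a facet that meets an arc, both owners of each factor other than $e$ have measured it, and their bits agree. A wall omits only one process, so every wall of this facet determines the value of the arc.
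\item[(b)] If the arcs meeting a facet include, for some $T$ and $s$, all the factors $t_{sr}$, then exactly one of these factors has the bit $1$.
\end{itemize}

\subsection{Constructing the flow}

\begin{lemma}
\label{lem:four}
Let $n\ge4$ be a prime power. Some complex reachable from $\cI$ with quantum boxes has a unit flow.
\end{lemma}

\begin{proof}
Fix an expression of $u$ as a sum of generators with signs. In the interior of each $|T|$, fix one point for each term of this sum, called a \emph{terminal}.

Consider a facet $S$ and the group $\bigotimes_{T\subset S}U$. It is presented by the monomials, with relators obtained by placing~\eqref{eq:bases} in one factor and fixed generators in the others. Let $E=e\otimes\dots\otimes e$, and let $u_T$ be obtained from $E$ by putting $u$ in the factor $T$. Since $u\otimes e=n(u\otimes u)=e\otimes u$, all the $u_T$ are equal, so their sum is $E$. In the free abelian group on the monomials we therefore have
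\begin{equation}
\label{eq:balance}
E+\sum_jr_j=\sum_{T\subset S}u_T,
\end{equation}
where each $r_j$ is a relator or its negative.

Build a directed graph with one node for $E$, one for each $r_j$, and the terminals of the faces of $S$. Each term on the left of~\eqref{eq:balance} gives its node an arc end, outgoing if the term is positive and incoming otherwise. Each term on the right gives its terminal an arc end, with the opposite convention. By~\eqref{eq:balance}, every monomial has as many outgoing as incoming ends. Pair them into arcs, each labeled by its monomial. Since $|S|$ has dimension at least three, this graph embeds in $|S|$, meeting the boundary only at the terminals. Do this for every $S$.

Arcs that meet at a node $r_j$ differ only in one factor, where their projections commute. Arcs that meet at a terminal in $|T|$ have the same $T$-factor, and all their other factors are $e$. So we can read the drawing. Let $\out(\sigma,\rho)$ be the sum of the values of the arcs leaving $\sigma$ through $\rho$, minus the sum for the arcs entering. By~(a), this is well defined and antisymmetric on inner walls. On an outer wall it depends only on the terminals in that wall, and not on $S$. The divergence of a facet is the sum of the net outgoing values of the nodes inside it. This value is $1$ for $E$, and it is $0$ for each $r_j$ by~(b).
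\qed
\end{proof}

For $n=3$, this graph need not be planar. Proposition~\ref{prop:fill} overcomes the difficulty.

\begin{lemma}
\label{lem:three}
The conclusion of Lemma~\ref{lem:four} also holds for $n=3$.
\end{lemma}

\begin{proof}
Take $m=2$ and $D=12$. Fix a triangle $S$ and orient it, with sides $T_1,T_2,T_3$ in cyclic order. Let $\Gamma$ be the group generated by $z$ and the $t_{T,s}$, for $T\subset S$ and $s\in\Sigma$, with the following relations: for each $T$ and $s$, the elements $t_{T,sr}$ commute with each other, and their product over $r$ is $z$. For a fixed ordering of $\Sigma$, define the words
\[ a_T=\prod_{s\in\Sigma}t_{T,s}^{-1},\qquad u_T=a_T\,z^{683}\,\overline{a_T}, \]
where the bar reverses the order of the letters without inverting them. Thus $u_T$ is a palindrome.

In $L(\Gamma)$, the product of commuting elements is their sum. The count of Lemma~\ref{lem:divide} then gives $12\sum_s\log t_{T,s}=2^{12}\log z$. Moreover $x*y*x=2x+y$, so a palindrome evaluates to the sum of its letters. Hence
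\[ \log u_T=\Bigl(683-\frac{2048}{3}\Bigr)\log z=\frac13\log z. \]
By~\eqref{eq:malcev}, the element $u_{T_1}u_{T_2}u_{T_3}z^{-1}$ of $\Gamma$ lies in $\sqrt{\gamma_3}$. Apply Proposition~\ref{prop:fill} to $S$ with this holonomy. We get a complex $\cY_S$ with a flat $\Gamma$-labeling, whose boundary is $\Ch^R\partial S$, and we may take the same $R\ge1$ for all $S$. After a gauge change, the middle edge of each side $T$ has the label $u_T$, one other boundary edge has the label $z^{-1}$, and the remaining boundary edges have the label $1$. All are read in the direction of $\partial S$. The complexes $\cY_S$ fit together into a complex $\cY$ reachable from $\cI$. Their labelings need not fit together.

Represent each edge label of $\cY_S$ by a word, using the given words on the boundary, and mark one point on the edge for each letter. On the middle edge of a side $T$, use the same points for all $S\supset T$. As $u_T$ is a palindrome, the letter at each point, including its exponent, does not depend on the direction in which $S$ reads $T$.

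The boundary word of each triangle of $\cY_S$ is trivial in $\Gamma$. By van Kampen's lemma, in its dual form, the triangle contains an embedded graph of transversally oriented arcs labeled by generators. These arcs end at the marked points, or at nodes around which one reads a defining relator or its inverse. Regard $z$ as the monomial $e\otimes e\otimes e$, and $t_{T,s}$ as the monomial with $t_s$ in the factor $T$ and $e$ elsewhere. Arcs that meet have commuting projections, so we can read this drawing on $\cY$.

Above $S$, give each oriented edge of the resulting complex the signed sum of the values of the arcs of $\cY_S$ that it crosses. A marked point on an edge counts as one crossing. This is well defined by~(a). It is an integer cocycle, because commutators contribute zero, and so do the product relators by~(b). Now delete the contribution $-1$ of the boundary letter $z^{-1}$. The coboundary becomes $1$ above one triangle, and remains $0$ elsewhere.

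Let $\out(\sigma,\rho)$ be the value of this cochain on $\rho$, oriented as part of the boundary of $\pi(\sigma)$ in $|S|$. It is antisymmetric on inner walls. On an outer wall, it is the sum of exponent times value over the letters of $u_T$ marked on that wall, which does not depend on $S$. All subdivisions after the first box step were standard. So we have a unit flow.
\qed
\end{proof}

\begin{theorem}
\label{thm:renaming}
Let $n\ge2$ and $N\ge2n-1$. A quantum protocol solves $(2n-2)$-renaming for at most $n$ participants among $N$ processes if and only if $n\ge3$.
\end{theorem}

\begin{proof}
If $n$ is not a prime power, there is a classical protocol~\cite{CR12}. If $n\ge3$ is a prime power, Lemmas~\ref{lem:flow}, \ref{lem:four} and~\ref{lem:three} give a quantum protocol for weak symmetry breaking, and hence for renaming.

Suppose there is a protocol for $n=2$. For a vertex $v$ of $\Ch^R\cI$, let $x_v$ be the sum of the $\psi_\xi$ over the views $\xi$ above $v$ that choose the name $1$. In each execution with two participants, exactly one chooses this name. By Lemma~\ref{lem:weights}, every edge $vv'$ thus satisfies $x_v+x_{v'}=\psi$ and $x_v\perp x_{v'}$. Any three processes give a cycle of odd length $3^{R+1}$ in $\Ch^R\cI$. On this cycle, the first equation forces $x_v=\psi/2$ for all $v$, which contradicts the second.
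\qed
\end{proof}

\section{Conclusion}

Equality negation showed that a task can be unsolvable although no knowledge is missing. We have seen that entanglement, which provides no knowledge about the inputs, removes two central obstructions of wait-free computability. It solves $(2n-2)$-renaming for all $n\ge3$. For three-process loop agreement, it leaves only the torsion-free quotient of class two of the fundamental group. Equality negation removes one more term of the lower central series, and no other no-signalling box does better on these tasks.

Several questions remain. We do not know how few names suffice with entanglement. Our loop agreement protocols are specific to three processes, and we do not know what happens with four or more. Finally, it would be interesting to find an epistemic logic that takes the vectors of Lemma~\ref{lem:weights} into account, and in which Lemma~\ref{lem:lower} becomes a formula.

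\end{document}
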